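# The Price of the Supremum in Mean Bounds for Small Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phan, Thomas and Learned-Miller (2021) turn any ordering of samples into a confidence bound for the mean, by taking a supremum over all samples ranked below the observed one. We ask which ordering is best and how much the supremum gives away, measuring bounds by their distance from the known end of the support. For every sample size $n$ and level $\alpha$ we find a minimax ordering. On every sample, its bound is within a factor $C_n(\alpha)$ of every valid monotone bound, and no ordering achieves a smaller factor. As $\alpha\to0$,
$$\sup_n C_n(\alpha)\sim \frac{4\ln(1/\alpha)}{(\ln\ln(1/\alpha))^2},$$
whereas the best of Anderson's envelopes loses a factor of order $\alpha^{-5/18}$. For linear orderings and $\alpha\le0.05$, the construction is within a sharp factor of 2 of the optimal bound with the same ordering. It is exactly optimal when a monotone transformation of the data may be chosen after seeing the sample.

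## 1 Introduction

This paper concerns distribution-free confidence bounds for a mean, computed from an i.i.d. sample $X_1,\dots,X_n$ that is known to lie below a constant $b$. We measure everything from that endpoint by putting $Y_i=b-X_i\ge0$. An upper bound for the mean of $X$ then becomes a lower bound $B$ for the mean $\mu$ of $Y$, and larger bounds are better. The bound has *guaranteed coverage* if, for every distribution,
$$\mathbb P(B(\mathbf Y)>\mu)\le\alpha .$$
In the *one-ended* setting nothing else is known, and in the *two-ended* setting $Y_i\le1$. We work in the one-ended setting unless we say otherwise. That setting has no preferred unit, so we compare bounds by their ratio. Ratios are most informative when a few large observations carry the mean, as happens with importance weights.

Phan, Thomas and Learned-Miller (2021) attach a bound $\ell_T$ with guaranteed coverage to every real function $T$ of the sample, called an ordering. They test two orderings by simulation. One of them improves Anderson's bound in the two-ended setting but only reproduces it in the one-ended setting. Their analysis does not say which $T$ to choose, or how far $\ell_T$ can be from the best bound that ranks samples by $T$.

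The table lists our answers as worst-case ratios over all samples and sample sizes. Here $L=\ln(1/\alpha)$, and asymptotic statements refer to $\alpha\to0$.

| Bound | Compared with | Worst ratio |
|---|---|---|
| $\ell_T$, best $T$ | all valid monotone bounds | $(4+o(1))\,L/(\ln L)^2$ |
| Anderson, best envelope | all valid monotone bounds | $\Theta(\alpha^{-5/18})$ |
| $\ell_T$, worst monotone $T$ | optimal bound for $T$ | $\Theta(L/(\ln L)^2)$ |
| $\ell_T$, worst linear $T$ and $\alpha\le0.05$ | optimal bound for $T$ | $2$ |

The first ratio is also characterized exactly for each $n$ and $\alpha$. The separation between the first two rows concerns small $\alpha$, and we do not claim a numerical gain at conventional levels.

Earlier work falls into two groups, which we review before crediting our tools.

### 1.1 Bounds that are optimal for an ordering

**Buehler's bound.** Among the valid bounds that rank samples by $T$ there is a best one, $\ell_T^*$ (Buehler, 1957). Learned-Miller and Bissias (2025) study it on finite supports, and Bissias (2025) approximates it for particular orderings. Phan and Learned-Miller (2026) give a formula for the sample mean ordering, under conditions on $n$ and $\alpha$. For other linear orderings they bound it by a mixed-integer program on $[0,1]$ and leave $[0,\infty)$ open. We know of no earlier comparison of $\ell_T$ with $\ell_T^*$ that holds for all monotone orderings.

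**Gaffke's bound.** Dropping the supremum gives the bound of Gaffke (2005), whose coverage was proved by Vlassis and Thomas (2026). It is optimal for its own ordering (Bissias and Learned-Miller, 2026) and asymptotically efficient (Ming et al., 2026a). For a variable fixed in advance it is at least as tight as every $\ell_T$. However, it does not follow a prescribed ordering, and it loses coverage if the variable is selected using the data (Section 4.2).

### 1.2 Bounds that hold for all monotone transformations

**Anderson's bound.** Anderson (1969) integrates a confidence envelope for the CDF. One envelope bounds the means of all monotone transformations at once. For this reason envelopes such as that of Berk and Jones (1979) are used when the criterion is chosen afterwards (Snell et al., 2023). We find the optimal worst-case ratio for this task and show that every envelope is polynomially far from it.

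### 1.3 Sources of the techniques

Our benchmark is a continuous version of the step-down construction of Fienberg, Neter and Leitch (1977). Simultaneous bounds from one convex region go back to Scheffé (1953). Counting faces of a convex minorant follows Sparre Andersen (1954) and Groeneboom and Pyke (1983). The logarithms in our lower bounds are those that appear in the volume of the union of small caps of a polytope (Bárány and Larman, 1988).

Lemma 4.1 applies the method of mixtures (Robbins, 1970) to elementary symmetric polynomials, which Ming et al. (2026b) use to combine e-values. The first of these polynomials underlies the inequality of Daniels (1945).

## 2 A Best Member of the Family

We list a sample in decreasing order, $\mathbf y=(y_1\ge\dots\ge y_n\ge0)$, and set $y_{n+1}=0$. Let $\mathbf U=(U_1\le\dots\le U_n)$ be the order statistics of $n$ independent uniform variables on $[0,1]$. Their spacings are $D_i=U_i-U_{i-1}$, with $U_0=0$. Vector inequalities are coordinatewise, and *monotone* means nondecreasing for this order.

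**Induced means and scores.** For $\mathbf u\in[0,\infty)^n$ and $u_0=0$, the *induced mean* is
$$M(\mathbf y,\mathbf u)=\sum_{i=1}^n u_i(y_i-y_{i+1})=\sum_{i=1}^n y_i(u_i-u_{i-1}).$$
A *score* is a nonincreasing function $\phi:(0,1)\to[0,\infty)$, with mean $\mu(\phi)=\int_0^1\phi$. A sorted sample from any distribution on $[0,\infty)$ can be written as $\phi(\mathbf U)$ for a score with the same mean. For $0<u_1<\dots<u_n<1$,
$$M(\mathbf y,\mathbf u)=\min\{\mu(\phi):\phi(\mathbf u)=\mathbf y\}. \tag{1}$$
The minimum is attained by the step function $\phi_{\mathbf y,\mathbf u}=\sum_i(y_i-y_{i+1})1_{(0,u_i]}$.

**Two bounds for each ordering.** Put
$$S_T(\mathbf y)=\{\mathbf z:T(\mathbf z)\ge T(\mathbf y)\},\qquad V_T(\mathbf y)=\inf_{\mathbf z\in S_T(\mathbf y)}M(\mathbf z,\mathbf U).$$
This infimum is the supremum of Phan et al. (2021), reflected about $b$. Their bound and, for monotone $T$, Buehler's bound are
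$$\ell_T(\mathbf y)=\sup\{q:\mathbb P(V_T(\mathbf y)<q)\le\alpha\},$$
$$\ell_T^*(\mathbf y)=\inf\{\mu(\phi):\mathbb P(\phi(\mathbf U)\in S_T(\mathbf y))>\alpha\}.$$
A bound $B$ is *$T$-ordered* if $T(\mathbf z)\ge T(\mathbf y)$ implies $B(\mathbf z)\ge B(\mathbf y)$. Both bounds above are $T$-ordered, and (1) gives $\ell_T\le\ell_T^*$. Moreover $\ell_T^*$ is the largest $T$-ordered bound with guaranteed coverage (Phan and Learned-Miller, 2026, Theorems 2.1 and 2.2).

**The benchmark.** Define
$$f(\mathbf y)=\inf\{\mu(\phi):\mathbb P(\phi(\mathbf U)\ge\mathbf y)>\alpha\}.$$
A monotone bound with $B(\mathbf y)>f(\mathbf y)$ fails with probability above $\alpha$ under some score. On the other hand, the monotone bound $\mathbf z\mapsto f(\mathbf y)1\{\mathbf z\ge\mathbf y\}$ has guaranteed coverage. So $f(\mathbf y)$ is the best value that any valid monotone bound reports at $\mathbf y$. We do not claim that $f$ itself has coverage. For monotone $T$, the definitions give
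$$f(\mathbf z)\ge\ell_T^*(\mathbf y)\quad\text{for all }\mathbf z\in S_T(\mathbf y). \tag{2}$$

Before measuring what the supremum costs, we identify what it buys. Suppose that an analyst sees the data and then looks for a monotone transformation whose mean can be certified to exceed $q$.

**Definition 2.1 (Post hoc coverage).** A bound $B$ has *post hoc coverage* if, for every $q\ge0$,
$$\mathbb P\big(\text{some score }\phi\text{ has }\mu(\phi)\le q<B(\phi(\mathbf U))\big)\le\alpha .$$

By (1), this event is almost surely the same as
$$\{\text{some }\mathbf z\text{ has }M(\mathbf z,\mathbf U)\le q<B(\mathbf z)\}. \tag{3}$$
It is decreasing in $\mathbf U$ and therefore Lebesgue measurable.

**Lemma 2.1.** *For any $T$, the largest $T$-ordered bound with post hoc coverage is $\ell_T$.*

*Proof.* Fix $q$. Whenever $\ell_T(\mathbf z)>q$, the event $\{V_T(\mathbf z)\le q\}$ has probability at most $\alpha$. These events are nested according to the real number $T(\mathbf z)$, so their union also has probability at most $\alpha$. The union contains (3) for $B=\ell_T$.

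Conversely, let $B$ be $T$-ordered with post hoc coverage, and let $0\le q<B(\mathbf y)$. Then $B>q$ on $S_T(\mathbf y)$, so (3) contains $\{V_T(\mathbf y)<q\}$. Hence $q\le\ell_T(\mathbf y)$. ∎

Taking $T=B$ shows that every bound with post hoc coverage is dominated by a member of the family.

Let $H(\mathbf u)=\mathbb P(\mathbf U\le\mathbf u)$ and $K=\{\mathbf u:H(\mathbf u)>\alpha\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $H$ is log-concave. Thus $K$ is convex, open and closed upwards.

**Definition 2.2 (Price of the supremum).**
$$C_n(\alpha)=\min\{C>0:\ \mathbb P(H(C\mathbf U)\le\alpha)\le\alpha\}.$$

The boundary of $K$ has measure zero, so this probability decreases continuously from 1 to 0 as $C$ grows. The minimum therefore exists.

Section 2.1 shows that $C_n(\alpha)$ is the minimax ratio and finds its size. Section 3 covers computation, and Section 4 treats linear orderings and envelopes.

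### 2.1 Guaranteed Approximation

#### 2.1.1 Preview of proof

The benchmark $f(\mathbf y)$ is the infimum of the linear function $M(\mathbf y,\cdot)$ over $K$. By convex duality, $f(\mathbf z)\le CM(\mathbf z,\mathbf U)$ holds for all $\mathbf z$ exactly when $C\mathbf U$ lies in the closure of $K$. This explains Definition 2.2.

To estimate $C_n(\alpha)$, we bound $H(C\mathbf U)$ below by a product over the unusually flat faces of the convex minorant of $i\mapsto U_i$. A configuration with $r$ such faces and $H(C\mathbf U)\le\alpha$ has probability roughly
$$\alpha\,\frac{L^{r-1}}{C^r\,(r-1)!\,r!},$$
where $r!$ appears because the slopes must increase. The sum over $r$ is roughly $(\alpha/L)e^{2\sqrt{L/C}}$, which equals $\alpha$ at $C=4L/(\ln L)^2$.

#### 2.1.2 Main Result

Three lemmas precede the two main theorems.

**Lemma 2.2.** *$f(\mathbf y)=\inf_{\mathbf u\in K}M(\mathbf y,\mathbf u)$, and the infimum may be restricted to $u_1\le\dots\le u_n\le1$.*

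*Proof.* Replacing each $u_i$ by $\min(1,u_i,\dots,u_n)$ preserves $H$ and does not increase $M$. For such a $\mathbf u$, the score $\phi_{\mathbf y,\mathbf u}$ has mean $M(\mathbf y,\mathbf u)$, and $\mathbf U\le\mathbf u$ implies $\phi_{\mathbf y,\mathbf u}(\mathbf U)\ge\mathbf y$.

Conversely, given $\phi$, let $u_i$ be the length of $\{\phi\ge y_i\}$. Then $H(\mathbf u)=\mathbb P(\phi(\mathbf U)\ge\mathbf y)$ and $M(\mathbf y,\mathbf u)\le\mu(\phi)$. ∎

For $1\le m\le n$, write $n_m=(n(n-1)\cdots(n-m+1))^{1/m}$, so that $n/e\le n_m\le n$. On the simplex, the vector $(D_1,\dots,D_m)$ has density
$$n_m^m\,(1-d_1-\dots-d_m)^{n-m}\le n_m^m. \tag{4}$$

**Lemma 2.3.** *Let $A\ge8$ and $\beta=e^{-9/A}$. Suppose that $0<s_1\le\dots\le s_n$ and $u_i\ge s_1+\dots+s_i$ for all $i$. If exactly $m$ of the $s_i$ are below $A/n$, then*
$$H(\mathbf u)\ge\frac34\prod_{i=1}^m\beta\min(n_ms_i,1/A).$$
*In particular, for $A=8$ and $\kappa=1/600$,*
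$$H(\mathbf u)\ge\frac34\prod_{i=1}^m\kappa ns_i. \tag{5}$$

The proof is in Appendix A.

**Lemma 2.4.** *Let $\alpha<3/4$, $A\ge8$, $\beta=e^{-9/A}$ and $0<\eta<1$. If $\rho=eA^2/(\beta C)\le1/2$, then for every $n$,*
$$\mathbb P(H(C\mathbf U)\le\alpha)\le3\rho\,\alpha\,\exp\Big(\eta L+\frac{1/\eta+A^2}{\beta C}+\frac{2\rho^2}{\eta}\Big).$$

*Proof.* Let $s_1\le\dots\le s_n$ be the increments of the greatest convex minorant of the points $(i,CU_i)$, $0\le i\le n$. Let $m$ be as in Lemma 2.3. On the event $H(C\mathbf U)\le\alpha$ we have $m\ge1$.

The first $m$ indices split into $r\ge1$ faces of the minorant, with lengths $k_1,\dots,k_r$. Let $\sigma_j$ be $Cn_m$ times the average spacing on face $j$. Then $\sigma_1<\dots<\sigma_r<A$, and Lemma 2.3 gives
$$\prod_{j=1}^r g(k_j,\sigma_j)\le\frac{4\alpha}3,\qquad g(k,\sigma)=\big(\beta\min(\sigma,1/A)\big)^k.$$

Now fix $k_1,\dots,k_r$, and define the $\sigma_j$ from the corresponding consecutive blocks of spacings. By (4), their joint density is at most $\prod_j\nu(k_j,\sigma_j)$, where
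$$\nu(k,\sigma)=\frac{(k/C)^k\sigma^{k-1}}{(k-1)!}.$$
Regard $\nu$ as a measure on $\{1,2,\dots\}\times(0,A)$. We sum over the lengths and use symmetry to remove the condition that the $\sigma_j$ increase. This gives
$$\mathbb P(H(C\mathbf U)\le\alpha)\le\sum_{r\ge1}\frac1{r!}\,\nu^{\otimes r}\Big\{\prod_jg(k_j,\sigma_j)\le\frac{4\alpha}3\Big\}. \tag{6}$$

The set $\{k\}\times(0,\sigma]$ has mass $(k\sigma/C)^k/k!\le(e\sigma/C)^k$. Also $(\beta\sigma/A^2)^k\le g(k,\sigma)\le1$. So the points with first coordinate $k$ and $g\le x$ have mass at most $\rho^k\min(x,1)$. Summing over $k$,
$$\nu\{g\le x\}\le2\rho\,x^{1-\eta}\quad\text{for all }x>0. \tag{7}$$

Next let $I=\int g^{\eta-1}d\nu$. The part with $k=1$ equals
$$\frac1C\int_0^A\big(\beta\min(\sigma,1/A)\big)^{\eta-1}d\sigma\le\frac{1/\eta+A^2}{\beta C}.$$
On the part with $k\ge2$, the set $\{g\le x\}$ has mass at most $2\rho^2\min(x,1)$. That part therefore contributes at most $2\rho^2\int_0^1x^{\eta-1}dx=2\rho^2/\eta$.

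Apply (7) to one factor in (6) and integrate over the others. The right side of (6) is at most
$$2\rho\,(4\alpha/3)^{1-\eta}\sum_{r\ge1}\frac{I^{r-1}}{r!}\le3\rho\,\alpha\,e^{\eta L+I}.\qquad∎$$

**Theorem 2.5.** *Let $n\ge1$, $\alpha\in(0,1)$ and $C_n=C_n(\alpha)$.*

*(a) Every monotone $T$ satisfies $\ell_T\le\ell_T^*\le C_n\ell_T$. This also holds in the two-ended setting.*

*(b) If $B$ has post hoc coverage and $f\le CB$ on all samples, where $C>0$, then $C\ge C_n$. In particular this applies to every $\ell_T$.*

*(c) The ordering $T=f$ is minimax: $\ell_f=f/C_n$. With probability at least $1-\alpha$, this bound holds for all scores at once.*

*Proof.* With probability at least $1-\alpha$ we have $C_n\mathbf U\in K$. Lemma 2.2 then gives
$$f(\mathbf z)\le C_nM(\mathbf z,\mathbf U)\quad\text{for all }\mathbf z. \tag{8}$$

(a) By (2) and (8), $V_T(\mathbf y)\ge\ell_T^*(\mathbf y)/C_n$ with probability at least $1-\alpha$. Hence $\ell_T(\mathbf y)\ge\ell_T^*(\mathbf y)/C_n$. The scores $\phi_{\mathbf y,\mathbf u}$ take only the sample values and zero, so the argument is unchanged when samples and scores are confined to $[0,1]$.

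(b) Suppose that $C\mathbf U$ is outside the closure of $K$. By separation there is $\mathbf w\ne0$ with
$$C\langle\mathbf w,\mathbf U\rangle<\inf_{\mathbf u\in K}\langle\mathbf w,\mathbf u\rangle.$$
Since $K$ is closed upwards, $\mathbf w\ge0$. Put $z_i=w_i+\dots+w_n$ and rescale so that $M(\mathbf z,\mathbf U)=1$. Then $1<f(\mathbf z)/C\le B(\mathbf z)$, so (3) occurs with $q=1$. Therefore $\mathbb P(C\mathbf U\notin K)\le\alpha$, which means $C\ge C_n$.

(c) Inequality (8) gives $\ell_f\ge f/C_n$. Since $f$ is homogeneous, $\ell_f$ is a constant multiple of $f$, and (b) forces equality. The last claim follows from (1) and (8). ∎

**Theorem 2.6.** *For every $\alpha<3/4$, $\sup_nC_n(\alpha)$ is finite. As $\alpha\to0$,*
$$\sup_nC_n(\alpha)=(4+o(1))\frac{L}{(\ln L)^2}.$$
*Moreover, for $T(\mathbf y)=\prod_iy_i$ and a suitable $n=n(\alpha)$, every positive sample satisfies*
$$\frac{\ell_T^*(\mathbf y)}{\ell_T(\mathbf y)}\ge\Big(\frac4e-o(1)\Big)\frac L{(\ln L)^2}.$$

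*Proof.* Finiteness follows from Lemma 2.4 with $A=8$, $\eta=1/2$ and $C\to\infty$. For the rest, fix $\gamma>0$ and put $C=\gamma L/(\ln L)^2$, so that $\sqrt{L/C}=(\ln L)/\sqrt\gamma$.

*Upper bound.* Take $A=\ln L$ and $\eta=(LC)^{-1/2}$. Then $\beta\to1$, $\rho=L^{-1+o(1)}$ and $\eta L=1/(\eta C)=\sqrt{L/C}$. The terms $A^2/C$ and $\rho^2/\eta$ tend to zero. By Lemma 2.4,
$$\sup_n\mathbb P(H(C\mathbf U)\le\alpha)\le\alpha L^{2/\sqrt\gamma-1+o(1)}. \tag{9}$$
For $\gamma>4$ this is eventually below $\alpha$.

*Lower bound.* The variable $-\ln\prod_iU_i$ has the gamma distribution with shape $n$. Hence, for $R\ge1$,
$$\mathbb P\Big(\prod_iU_i\le\frac\alpha R\Big)\ge\frac\alpha R\,\frac{L^{n-1}}{(n-1)!}\ge\frac\alpha L\,\frac{L^n}{R\,n!}. \tag{10}$$
The density of $\mathbf U$ is at most $n!$, so $H(C\mathbf U)\le n!\,C^n\prod_iU_i$. Take $R=n!\,C^n$ and $n=\lfloor\sqrt{L/C}\rfloor$. By Stirling's formula,
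$$\mathbb P(H(C\mathbf U)\le\alpha)\ge\frac\alpha L\Big(\frac{n^n}{n!}\Big)^2=\alpha L^{2/\sqrt\gamma-1+o(1)}.$$
For $\gamma<4$ this is eventually above $\alpha$.

*The product ordering.* Since $\mathbb E\,T(\phi(\mathbf U))=\mu(\phi)^n$, Markov's inequality gives $\ell_T^*(\mathbf y)\ge(\alpha T(\mathbf y))^{1/n}$. Let $z_i=t/U_i$, where $t^n=T(\mathbf y)\prod_iU_i$. Then $\mathbf z\in S_T(\mathbf y)$, so $V_T(\mathbf y)\le M(\mathbf z,\mathbf U)\le nt$.

Apply (10) with $R=(nC)^n$ and $n=\lfloor\sqrt{L/(eC)}\rfloor$:
$$\mathbb P\big(V_T(\mathbf y)\le\ell_T^*(\mathbf y)/C\big)\ge\frac\alpha L\,\frac{e^nn^n}{n!}=\alpha L^{2/\sqrt{e\gamma}-1+o(1)}.$$
For $\gamma<4/e$ this is eventually above $\alpha$, and then $\ell_T(\mathbf y)\le\ell_T^*(\mathbf y)/C$. ∎

Theorem 2.5(a) thus has the right order. We have not determined where its best leading constant lies in $[4/e,4]$.

The minimax bound pays its factor on every sample, including those on which an envelope does well. By (9), however, $f/C$ has failure probability $o(\alpha)$ when $\gamma>4$. Its maximum with any Anderson bound of level $\alpha$ therefore holds for all scores at once, at level $(1+o(1))\alpha$.

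## 3 Computation

By Lemma 2.2, $f(\mathbf y)$ minimizes a linear function of $n$ variables over a convex set, so no grid on the support is needed. For $0\le u_1\le\dots\le u_n\le1$, splitting at the first violated constraint gives the classical recursion
$$H_0=1,\qquad H_k=1-\sum_{j=0}^{k-1}\binom kjH_j\,(1-u_{j+1})^{k-j},\qquad H(\mathbf u)=H_n.$$

The constant $C_n(\alpha)$ does not depend on the data. It is the $1-\alpha$ quantile of $\inf\{C:H(C\mathbf U)>\alpha\}$ and can be tabulated once. For example, $C_1(\alpha)=1$. For $n=2$ we have $H(\mathbf u)=2u_1u_2-u_1^2$, and integration shows that $C_2(\alpha)$ is the larger root of
$$\alpha C^2=\alpha\ln\frac{1+\sqrt{1-\alpha}}{\sqrt\alpha}+(2C-1)\big(1-\sqrt{1-\alpha}\big).$$
This gives $C_2(0.05)\approx1.895$.

## 4 Relationships with Existing Bounds

Let $c_i$ be the $\alpha$-quantile of $U_i$. It is the lower limit of Clopper and Pearson (1934) for $i$ successes in $n$ trials. If $\mathbf 1_i$ is the sample with $i$ ones and $n-i$ zeros, then $f(\mathbf 1_i)=c_i$. The proofs not given in this section are in Appendix B.

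### 4.1 Special Case: Linear Orderings

We call an ordering or bound *linear* if it equals $M(\cdot,\mathbf a)$ with $0\le a_1\le\dots\le a_n$ and $a_n>0$. These are the nonzero nonnegative combinations of order statistics. They include the sample mean and all of Anderson's bounds. For them the logarithm disappears, because halving the Clopper–Pearson limits makes them simultaneous.

**Lemma 4.1.** *For all $n$ and all $\alpha,\theta\in(0,1)$,*
$$\mathbb P(U_i\le\theta c_i\text{ for some }i)\le\frac\theta{1-\theta}\cdot\frac\alpha{1-\alpha}.$$
*If $\theta=1/2$ and $\alpha\le0.05$, the probability is at most $\alpha$.*

**Theorem 4.2.** *Let $\alpha\le0.05$, let $T=M(\cdot,\mathbf a)$ be linear, and put $\lambda=\min_{i:a_i>0}c_i/a_i$. For every $n$,*
$$\tfrac12\lambda T\le\ell_T\le\ell_T^*\le\lambda T.$$
*Hence $\ell_T^*\le2\ell_T$. No constant below 2 works for all such $n$, $\alpha$ and $T$.*

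*Proof of the inequalities.* When $a_i>0$, the sample $(T(\mathbf y)/a_i)\mathbf 1_i$ lies in $S_T(\mathbf y)$. So (2) gives $\ell_T^*\le\lambda T$. Minimizing over the nonnegative variables $z_i-z_{i+1}$ gives
$$V_T(\mathbf y)=T(\mathbf y)\min_{i:a_i>0}U_i/a_i. \tag{11}$$
By Lemma 4.1, this is at least $\lambda T(\mathbf y)/2$ with probability at least $1-\alpha$. ∎

This determines, in closed form and within a factor of 2, the optimal bound on $[0,\infty)$ for every linear ordering. The next result covers the two-ended improvement of Anderson's bound by Phan et al. (2021). We have not optimized its constant.

**Theorem 4.3.** *There is an absolute constant $C_0$ such that, in the two-ended setting, $\ell_T^*\le C_0\ell_T$ for every linear $T$, every $n$ and every $\alpha<3/4$.*

### 4.2 Comparisons with Anderson, Stringer and Gaffke

Anderson's bounds are the linear bounds $M(\cdot,\mathbf a)$ whose envelope satisfies $\mathbb P(\mathbf U\ge\mathbf a)\ge1-\alpha$. The bound of Stringer (1963) is $M(\cdot,\mathbf c)$.

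**Theorem 4.4.** *Let $n\ge3$ and $\alpha\le0.05$.*

*(a) Let $B$ be Stringer's bound or any linear bound with guaranteed coverage. At $\mathbf y=(\alpha^{-1},\alpha^{-1/2},\alpha^{-1/3},0,\dots,0)$,*
$$f(\mathbf y)\ge\tfrac1{24}\,\alpha^{-5/18}B(\mathbf y).$$

*(b) Anderson's bound with envelope $\mathbf c/2$ satisfies $f\le C_0'\,\alpha^{-5/18}M(\cdot,\mathbf c/2)$ on all samples, for an absolute constant $C_0'$.*

The exponent arises because a linear bound spends the whole error probability on each order statistic separately. On the $m$ largest observations this can waste a factor $\alpha^{-(1/2+\dots+1/m)/m}$, which is greatest at $m=3$.

By Theorems 2.5 and 2.6, at the sample in (a) the bound $\ell_f$ exceeds every Anderson bound by a factor of at least $\alpha^{-5/18+o(1)}$. So the family does go beyond envelopes in the one-ended setting, provided that the ordering is nonlinear.

Gaffke's bound is the $\alpha$-quantile of $M(\mathbf y,\mathbf U)$, so it equals $tc_i$ at $t\mathbf 1_i$. Taking $t=1/U_i$ shows that its event (3), with $q=1$, contains $\bigcup_i\{U_i<c_i\}$. For $n\ge2$ this union has probability above $\alpha$, and post hoc coverage fails.

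# Supplementary Material

Appendix A proves Lemma 2.3. Appendix B proves Lemma 4.1, the sharpness in Theorem 4.2, and Theorems 4.3 and 4.4.

## A Proof of Section 2.1.2

**Proof of Lemma 2.3.** The inequality $\mathbf U\le\mathbf u$ holds if both of the following do:

1. $D_i\le\min(s_i,1/(An_m))$ for $i\le m$;
2. $U_{m+j}-U_m\le Aj/n$ for $1\le j\le k$, where $k=n-m$.

On the box in condition 1, $\sum_{i\le m}d_i\le em/(An)<1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the density (4) is at least $n_m^me^{-2em/A}$ there. So condition 1 has probability at least
$$\prod_{i\le m}e^{-2e/A}\min(n_ms_i,1/A).$$

We claim that, given $D_1,\dots,D_m$, condition 2 has probability at least $\frac34e^{-3m/A}$. Assume $k\ge1$. Then $U_{m+j}-U_m=(1-U_m)W_j\le W_j$, where $W_1\le\dots\le W_k$ are uniform order statistics independent of the first $m$ spacings. The Chernoff bound for a binomial lower tail gives $\mathbb P(W_j>4j/k)\le(4e^{-3})^j$. These terms sum to less than $1/4$, so
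$$\mathbb P(W_j\le4j/k\text{ for all }j)\ge3/4.$$

Put $\tau=Ak/(4n)$, so that $Aj/n=\tau\cdot4j/k$. If $\tau\ge1$, the claim follows. If $\tau<1$, we first require all $k$ points to fall in $[0,\tau]$, which gives the lower bound $\frac34\tau^k$. In this case $k<n/2$, so $n<2m$. Using $\tau^\tau\ge e^{-1/e}$,
$$\tau^k=(\tau^\tau)^{4n/A}\ge e^{-4n/(eA)}\ge e^{-3m/A}.$$
This proves the claim, and the first inequality of the lemma follows from $2e+3<9$.

For $A=8$ and $i\le m$ we have $n_ms_i<8$, so $\min(n_ms_i,1/8)\ge n_ms_i/64\ge ns_i/(64e)$. Since $64e^{17/8}<600$, this gives (5). ∎

## B Proofs of Section 4

Let $c_i(t)$ be the $t$-quantile of $U_i$. We use two estimates:
$$c_i(t)\ge\frac{i+1}{en}\,t^{1/i}\quad(0<t<1),\qquad c_i(t)\le\frac{4i}n\,t^{1/i}\quad(0<t\le\tfrac12). \tag{12}$$
The first follows from $\mathbb P(U_i\le x)\le(nx)^i/i!$ and $i!\ge((i+1)/e)^i$.

For the second, the density of $U_i$ divided by $u^{i-1}$ is nonincreasing. Hence $\mathbb P(U_i\le\tau x)\ge\tau^i\,\mathbb P(U_i\le x)$ for $\tau\le1$. Take $\tau=(2t)^{1/i}$ and $x=2i/n$, for which Markov's inequality gives $\mathbb P(U_i\le x)\ge1/2$.

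### B.1 Proof of Lemma 4.1

Let $\xi_1,\dots,\xi_n$ be the unsorted uniform variables, and let $N(u)$ count those that are at most $u$. As $u$ decreases from 1, the processes $1\{\xi_j\le u\}/u$ are independent martingales with mean one. Averaging their products over subsets of size $k$ shows that
$$Z_k(u)=\frac{\binom{N(u)}k}{\binom nku^k}$$
is a nonnegative martingale with mean one. Let $w_1,\dots,w_n\ge0$ have sum at most 1. By Ville's inequality, the mixture $\sum_kw_kZ_k$ reaches a value $x$ with probability at most $1/x$.

If $U_i\le\theta c_i$, then for $1\le k\le i$,
$$Z_k(\theta c_i)\ge\theta^{-k}h_k,\qquad h_k=\frac{\binom ik}{\binom nkc_i^k}.$$
Consider Bernoulli trials with success probability $c_i$. The first $n$ trials contain fewer than $i$ successes with probability $1-\alpha$. This happens exactly when failure number $n-i+1$ occurs at trial $n-k+1$ for some $1\le k\le i$. The probability of the $k$th case is
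$$\binom{n-k}{i-k}c_i^{i-k}(1-c_i)^{n-i+1}=p_ih_k,\qquad p_i=\binom nic_i^i(1-c_i)^{n-i+1}.$$
Thus $\sum_{k=1}^ih_k=(1-\alpha)/p_i$. Also $p_i\le\alpha$, since $p_i$ is at most the probability of exactly $i$ successes. With $w_k=(1-\theta)\theta^{k-1}$, the mixture at $\theta c_i$ is therefore at least $\frac{1-\theta}\theta\cdot\frac{1-\alpha}\alpha$. This proves the first claim.

Now let $\theta=1/2$ and $\alpha\le0.05$. Put $\varepsilon=0.6\alpha$, $w_1=(1+\varepsilon)/2$ and $w_k=(1-\varepsilon)2^{-k}$ for $k\ge2$. We check that the mixture at $c_i/2$ is at least $1/\alpha$ whenever $U_i\le c_i/2$.

For $i=1$ it is at least $(1+\varepsilon)/(nc_1)$, and $nc_1\le-\ln(1-\alpha)\le\alpha(1+\varepsilon)$.

For $i\ge2$, size-biasing the beta law of $U_i$ and using (12) gives
$$\alpha-p_i=\mathbb P(\mathrm{Bin}(n+1,c_i)\ge i+1)=\frac{n+1}i\int_0^\alpha c_i(t)\,dt\ge\frac{\alpha^{1+1/i}}e\ge\frac{\alpha^{3/2}}e.$$
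The mixture is therefore at least
$$\frac{(1-\varepsilon)(1-\alpha)}{p_i}\ge\frac{1-1.6\alpha}{\alpha(1-\sqrt\alpha/e)}\ge\frac1\alpha,$$
because $1.6\,e\sqrt{0.05}<1$. ∎

### B.2 Sharpness in Theorem 4.2

Fix $\theta\in(1/2,1)$ and $\varepsilon\in(0,1/2)$, and fix $n$ with $\theta+\dots+\theta^n>1$. Take $T=M(\cdot,\mathbf c)$ and let $\alpha\to0$.

As $x\to0$, $\mathbb P(U_i\le x)\sim\binom nix^i$. It follows that $c_i/c_{i+1}\to0$. For fixed $R$, uniformly in $0<t\le R$, and for $i<j$,
$$\mathbb P(U_i\le tc_i)=(1+o(1))t^i\alpha,\qquad \mathbb P(U_i\le Rc_i,\ U_j\le Rc_j)=O(c_i^ic_j^{j-i})=o(\alpha). \tag{13}$$
By Bonferroni's inequality, $\mathbb P(\min_iU_i/c_i\le\theta)>\alpha$ for small $\alpha$. Then (11) gives $\ell_T\le\theta T$.

Next let $\phi$ be any score with $\mu(\phi)\le1-2\varepsilon$. If $T(\phi(\mathbf U))\ge1$, then $\sum_ic_i\phi(U_i)\ge1$. So either two terms of this sum are at least $\varepsilon/n$, or one term is at least $1-\varepsilon$.

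Since $\phi(u)\le1/u$, the first case forces $U_i\le nc_i/\varepsilon$ for two indices. By (13) it has probability $o(\alpha)$, uniformly in $\phi$.

For the second case, let $v_i$ be the length of $\{\phi\ge(1-\varepsilon)/c_i\}$. With the convention $1/c_{n+1}=0$,
$$1-2\varepsilon\ge\mu(\phi)\ge(1-\varepsilon)\sum_iv_i\Big(\frac1{c_i}-\frac1{c_{i+1}}\Big).$$
Because $(1-2\varepsilon)/(1-\varepsilon)<1-\varepsilon$, this gives $\sum_iv_i/c_i\le1-\varepsilon$ for small $\alpha$. By (13), the second case has probability at most
$$\sum_i\mathbb P(U_i\le v_i)\le(1+o(1))(1-\varepsilon)\alpha.$$

For small $\alpha$, therefore, $\mathbb P(T(\phi(\mathbf U))\ge1)\le\alpha$ for all such $\phi$. By homogeneity, $\ell_T^*\ge(1-2\varepsilon)T$. The ratio $\ell_T^*/\ell_T$ is at least $(1-2\varepsilon)/\theta$, which can be made arbitrarily close to 2. ∎

### B.3 Proof of Theorem 4.3

Let $0<q<\ell_T^*(\mathbf y)$. In the variables $z_i-z_{i+1}$, the set $S_T(\mathbf y)$ is a simplex cut by one half-space. So $V_T(\mathbf y)$ is attained at one of finitely many vertices, each lying on an edge of the simplex. Such a vertex $\mathbf z$ consists of $i$ ones, then $j-i$ copies of a value in $[0,1]$, then zeros.

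Suppose that $M(\mathbf z,\mathbf U)\le q/(2C)$ for a vertex $\mathbf z$. Let $s_1\le\dots\le s_n$ be the increments of the greatest convex minorant of the points $(k,CU_k)$, $0\le k\le n$. Let $m$ of them be below $8/n$. Define
$$\delta_k=\min\Big(\frac1n,\frac q{2mz_k}\Big)\quad(k\le m),\qquad\delta_k=\frac8n\quad(k>m),$$
with $q/0=\infty$. This sequence is positive and nondecreasing. Its vector $\mathbf u$ of partial sums satisfies
$$M(\mathbf z,\mathbf u)=\sum_kz_k\delta_k\le\frac q2+\sum_kz_ks_k\le\frac q2+CM(\mathbf z,\mathbf U)\le q.$$
By (2), $f(\mathbf z)>q$, so Lemma 2.2 gives $H(\mathbf u)\le\alpha$. Then (5) gives $m\ge1$ and
$$\prod_{k\le m}n\delta_k\le\tfrac43\,\alpha\,\kappa^{-m}. \tag{14}$$
The minorant touches the points at index $m$, so $CU_m<8m/n$. Hence
$$\sum_{k\le m}\frac{D_k}{\delta_k}\le nU_m+\frac{2m}qM(\mathbf z,\mathbf U)\le\frac{9m}C. \tag{15}$$

Now fix a pair $(m,\mathbf z)$ satisfying (14). By (4), the event that the left side of (15) is at most $9m/C$ has probability at most
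$$\frac{(9m/C)^m}{m!}\prod_{k\le m}n\delta_k\le\frac43\,\alpha\Big(\frac{9e}{\kappa C}\Big)^m.$$
Vertices with the same values of $\min(i,m)$ and $\min(j,m)$ have comparable first $m$ coordinates, so their events are nested. There are at most $(m+1)^2$ such classes. Therefore
$$\mathbb P\Big(V_T(\mathbf y)\le\frac q{2C}\Big)\le\frac43\,\alpha\sum_{m\ge1}(m+1)^2\Big(\frac{9e}{\kappa C}\Big)^m\le\alpha$$
for a large absolute constant $C$. Thus $\ell_T(\mathbf y)\ge q/(2C)$, and we may take $C_0=2C$. ∎

### B.4 Proof of Theorem 4.4

(a) If $M(\cdot,\mathbf a)$ has guaranteed coverage, then $a_i\le f(\mathbf 1_i)=c_i$. So in all cases (12) gives
$$B(\mathbf y)\le M(\mathbf y,\mathbf c)\le\sum_{i=1}^3c_iy_i\le\frac{24}n.$$
Let $\mathbf u\in K$ be nondecreasing. A union bound over ordered triples of observations gives $\alpha<H(\mathbf u)\le n^3u_1u_2u_3$. Also $M(\mathbf y,\mathbf u)\ge u_iy_i$ for each $i$. Hence
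$$M(\mathbf y,\mathbf u)^3\ge u_1u_2u_3\,\alpha^{-11/6}\ge\alpha^{-5/6}/n^3.$$
By Lemma 2.2, $f(\mathbf y)\ge\alpha^{-5/18}/n$.

(b) Lemma 4.1 shows that $\mathbf c/2$ is an envelope. Put $R=2\alpha^{-5/18}/\kappa$ and $s_i=R\alpha^{1/i}/n$. The $s_i$ increase, and (12) gives $eRc_i\ge s_1+\dots+s_i$.

For every $m\ge1$ we have $\frac12+\dots+\frac1m\le\frac{5m}{18}$. This is checked directly for $m\le3$, with equality at $m=3$, and each later term is below $5/18$. Let $m$ be as in (5). If $m\ge1$, then
$$H(eR\mathbf c)\ge\tfrac34(\kappa R)^m\alpha^{1+1/2+\dots+1/m}\ge\tfrac34\,2^m\alpha>\alpha.$$
If $m=0$, then $H(eR\mathbf c)\ge3/4>\alpha$. So $eR\mathbf c\in K$, and Lemma 2.2 gives $f\le2eR\,M(\cdot,\mathbf c/2)$. ∎
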